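# A short proof of partition function concentration for latent discourse models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the partition function of a latent discourse model whose $n$ word vectors are independent and uniform in a cube. Khalife et al. (2021) showed that, for discourse vectors in a thin annulus, it concentrates near a common value. Their argument solves a constrained optimization problem by means of three lemmata. We replace all three by the inequality $1+\sum_i t_i\le\prod_i(1+t_i)\le\exp(\sum_i t_i)$, applied to Euler's product for the hyperbolic sine. Hoeffding's inequality then completes the proof, in every dimension and with explicit constants. The published statement has an exponent of order $n^2$ in the failure probability, whereas the published proof gives order $n$. We show that the former is false, and obtain the latter with a better constant.

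**Keywords:** latent discourse models, word embeddings, partition function, concentration inequalities, Euler product

## 1. Introduction

### Context and Motivations

In the model of Arora et al. (2016), each of $n$ words $w$ has a vector $v_w\in\mathbb R^d$. Given a discourse vector $c\in\mathbb R^d$, the word $w$ is emitted with probability $\exp(\langle v_w,c\rangle)/Z_c$, where

$$Z_c=\sum_{w=1}^n\exp(\langle v_w,c\rangle)$$

is the partition function. To relate pointwise mutual information to scalar products of word vectors, one replaces $Z_c$ by a constant. It is therefore useful to know which priors on the word vectors justify this replacement, and why.

### Previous Work

Arora et al. (2016, Lemma 2.1) treat randomly scaled Gaussian vectors, for which $\mathbb E[Z_c]$ depends only on the Euclidean norm $\|c\|$. The main inequality of Khalife et al. (2021, Proposition 4) concerns a prior without rotation invariance.

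- **Assumption 1** *The word vectors are independent and uniform in $[-L,L]^d$, where $L>0$. We write $\kappa=L\sqrt d$ for their largest possible norm.*
- **Assumption 2** *The discourse vector $c$ and a reference vector $c_0$ are fixed points of $\Omega_\eta=\{x\in\mathbb R^d: R\le\|x\|\le R+\eta\}$, where $R,\eta\ge0$. We write $Z_0=Z_{c_0}$.*

For $\epsilon>0$, they bound the probability $\alpha$ that

$$(1-\epsilon)(1-\gamma)\,\mathbb E[Z_0]\;\le\;Z_c\;\le\;(1+\epsilon)(1+\gamma)\,\mathbb E[Z_0]\tag{1}$$

fails, where $R\le2$, $\eta$ is small enough and $\gamma$ is a small constant. Their proof specifies $L\le1$ and $\gamma\le1/10$.

Most of that proof controls the dependence of $\mathbb E[Z_c]$ on $c$. One lemma classifies the critical points of a separable function on a sphere, using Lagrange multipliers and second order conditions. Another passes to the annulus. A third checks the required differential inequalities for $\log(\sinh x/x)$. The maximum is then estimated by an expansion as $d\to\infty$.

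The extrema of $\mathbb E[Z_c]$ can also be deduced from sharp Khintchine inequalities. For independent $U_i$ uniform in $[-1,1]$ and $p\ge2$, Latała and Oleszkiewicz (1995) proved that $\mathbb E|\sum_i c_iU_i|^p$ is Schur concave in $(c_1^2,\dots,c_d^2)$. Eskenazis et al. (2018, Section 3) gave a short proof based on unimodality and sign changes of densities. Summing the resulting bounds on even moments gives Lemma 1 below, so that inequality is not new. Our proof of it needs no comparison of moments.

The idea of writing a moment generating function as a product of factors $1+az^2$, and deducing a Gaussian upper bound, comes from Newman (1975). Havrilla et al. (2021, Section 2.1) use such a factorization for sums of random signs. Applying Hoeffding's inequality to a sum of exponentials is also standard; see for instance Hayase et al. (2025, Lemma B.8).

### Contributions

Our contribution is a proof of (1) with no optimization, differentiation or asymptotic expansion. After exchanging two products, both bounds on $\mathbb E[Z_c]$ follow from a single elementary inequality. Section 2 contains the whole proof.

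Section 3 compares the result with the published one. We make one correction: the bound $\alpha\le\exp(-\epsilon^2n^2/2)$ printed in the original statement is false. What we prove is the statement supported by the original argument, with the constant in its exponent improved.

## 2. Concentration of the Partition Function

### 2.1 Preliminaries

Let $S(x)=\sinh(x)/x$, with $S(0)=1$. We use two textbook facts. The first is Euler's product (Abramowitz and Stegun, 1964, Section 4.5), together with the identity given by its coefficient of $x^2$:

$$S(x)=\prod_{k\ge1}\Big(1+\frac{x^2}{\pi^2k^2}\Big)\quad(x\in\mathbb R),\qquad\sum_{k\ge1}\frac1{\pi^2k^2}=\frac16.\tag{2}$$

In particular $S\ge1$, and $S$ increases on $[0,\infty)$.

The second is the inequality of Hoeffding (1963, Theorem 2). If $Z$ is a sum of $n$ independent random variables with values in $[0,B]$, then for $t>0$,

$$\mathbb P\big(|Z-\mathbb E[Z]|>t\big)\le2\exp\Big(-\frac{2t^2}{nB^2}\Big).\tag{3}$$

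**Lemma 1** *Under Assumption 1, for every $c\in\mathbb R^d$, the quantity $m(c)=\mathbb E[Z_c]/n$ satisfies*

$$S(L\|c\|)\le m(c)\le\exp\big(L^2\|c\|^2/6\big).$$

**Proof** The coordinates of a word vector are independent, and $\frac1{2L}\int_{-L}^Le^{c_is}\,ds=S(Lc_i)$. Hence

$$m(c)=\prod_{i=1}^dS(Lc_i)=\prod_{k\ge1}\;\prod_{i=1}^d\Big(1+\frac{L^2c_i^2}{\pi^2k^2}\Big).\tag{4}$$

For $t_i\ge0$ we have $1+\sum_it_i\le\prod_i(1+t_i)\le\exp(\sum_it_i)$. Applying this to each inner product gives

$$\prod_{k\ge1}\Big(1+\frac{L^2\|c\|^2}{\pi^2k^2}\Big)\le m(c)\le\exp\Big(\sum_{k\ge1}\frac{L^2\|c\|^2}{\pi^2k^2}\Big),$$

which is the claim, by (2). ■

### 2.2 Main Inequality

**Proposition 2** *Let Assumptions 1 and 2 hold, and let $\gamma\le1$ satisfy*

$$1+\gamma\ge\frac{\exp\big(L^2(R+\eta)^2/6\big)}{S(LR)}.\tag{5}$$

*Then, for all $n,d\ge1$ and $\epsilon>0$, inequality (1) holds with probability $1-\alpha$, where*

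$$\alpha\le2\exp\Big(-\frac{2\epsilon^2n}{e^{2\kappa(R+\eta)}}\Big).\tag{6}$$

*If $L\le1$, $R\le2$ and $\eta\le0.03$, one may take $\gamma=1/10$.*

**Proof** By Lemma 1, both $m(c)$ and $m(c_0)$ lie between the denominator and the numerator of the fraction in (5). Since $1-\gamma\le1/(1+\gamma)$, this gives

$$(1-\gamma)\,\mathbb E[Z_0]\le\mathbb E[Z_c]\le(1+\gamma)\,\mathbb E[Z_0].\tag{7}$$

Each term of $Z_c$ lies in $[0,e^{\kappa(R+\eta)}]$ by the Cauchy–Schwarz inequality, and $\mathbb E[Z_c]\ge n$ by Lemma 1. So (3), with $t=\epsilon\,\mathbb E[Z_c]$, shows that

$$(1-\epsilon)\,\mathbb E[Z_c]\le Z_c\le(1+\epsilon)\,\mathbb E[Z_c]\tag{8}$$

fails with probability at most the right side of (6). Together, (7) and (8) imply (1). (When $\epsilon>1$, the lower bound in (1) is nonpositive and holds trivially.)

For the numerical value, put $x=LR\le2$ and $h=L\eta\le0.03$. By (2), the fraction in (5) equals

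$$e^{(2xh+h^2)/6}\prod_{k\ge1}\frac{e^{t_k}}{1+t_k},\qquad t_k=\frac{x^2}{\pi^2k^2}.$$

Every factor is nondecreasing in $x,h\ge0$. The fraction is thus at most $e^{2.03^2/6}/S(2)<1.99/1.81<1.1$. ■

**Remark on Proposition 2:** The bound (6) does not depend on $c$. By conditioning, it also holds for a random discourse vector in $\Omega_\eta$ that is independent of the word vectors.

## 3. Relation with the original statement

### 3.1 Failure probability

Let $\Lambda=e^{6\kappa}$. For $R+\eta\le3$, Khalife et al. (2021, Equations (16) and (22)) apply Bernstein's inequality and arrive at the failure bound

$$\beta=\exp\Big(-\frac{\frac12\epsilon^2n^2}{n\Lambda+\frac23\sqrt\Lambda\,\epsilon n}\Big)\ \ge\ \exp\Big(-\frac{\epsilon^2n}{2\Lambda}\Big).$$

Bernstein's inequality bounds each tail separately, so this argument gives $\alpha\le2\beta$; the factor $2$ is omitted there. Since $e^{2\kappa(R+\eta)}\le\Lambda$, our bound (6) implies

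$$\alpha\le2\beta^4.$$

This is always smaller than $2\beta$, and it is smaller than $\beta$ itself as soon as $\beta\le0.79$.

In the statement of their proposition, the denominator in the exponent of $\beta$ has been dropped. The resulting claim fails, and no exponent growing faster than $n$ is possible.

**Proposition 3** *Let Assumptions 1 and 2 hold with $L=1$, $R=2$, $\eta\le0.03$ and $c=(2,0,\dots,0)$. For $\epsilon=1/2$ and any $\gamma\in[0,1]$, inequality (1) fails with probability at least $20^{-n}$. This exceeds $\exp(-\epsilon^2n^2/2)$ for all $n\ge24$.*

**Proof** Lemma 1 gives $\mathbb E[Z_0]<2n$, so the upper bound in (1) is less than $6n$. With probability $20^{-n}$, all word vectors have first coordinate above $0.9$, and then $Z_c>e^{1.8}n>6n$. Finally, $20^{-n}>e^{-n^2/8}$ whenever $n>8\log20\approx23.97$. ■

As in the original argument, the constant in (6) deteriorates as $d$ grows. Formula (4) also yields a bound that is free of $d$.

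**Corollary 4** *Under Assumptions 1 and 2, with $L\le1$, $R\le2$, $\eta\le0.03$ and $\gamma=1/10$, we also have $\alpha\le3/(\epsilon^2n)$.*

**Proof** Using $1+4t\le(1+t)^4$ in (4) gives $m(2c)\le m(c)^4$. Since $m(c)<2$ by Lemma 1,

$$\frac{\operatorname{Var}[Z_c]}{\mathbb E[Z_c]^2}=\frac1n\Big(\frac{m(2c)}{m(c)^2}-1\Big)\le\frac3n.$$

By Chebyshev's inequality, (8) fails with probability at most $3/(\epsilon^2n)$. ■

### 3.2 Variation of the mean

Avoiding the optimization problem costs no precision. For $L=1$, the fraction in (5) is exactly $1+\Delta_\eta$, where $\Delta_\eta$ is the relative variation obtained by Khalife et al. (2021, Equation (20)) in the limit $d\to\infty$.

Their exact extrema in finite dimension follow as well. Applying the inequality of arithmetic and geometric means to the inner products of (4) sharpens Lemma 1 to

$$S(LR)\le m(c)\le S\big(LR/\sqrt d\big)^d\qquad\text{for }\|c\|=R.$$

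Equality holds on the left along the coordinate axes, and on the right along the diagonals.

This also shows that a restriction on the size of the cube, which the original proof imposes but the original statement leaves implicit, is necessary. Suppose that $\gamma<1$ and that $\alpha\to0$ as $n\to\infty$, for every $\epsilon>0$ and $c\in\Omega_\eta$. The law of large numbers then forces

$$\frac{1+\gamma}{1-\gamma}\ge\frac{S(LR/\sqrt d)^d}{S(LR)}.$$

For fixed $d\ge2$, the logarithm of the right side is asymptotic to $(\sqrt d-1)LR$ as $LR\to\infty$. Thus $\gamma$ cannot remain small.

## 4. Conclusion

For word vectors uniform in a cube, Euler's product places the mean of the partition function between two functions of $\|c\|$. In the range considered by Khalife et al. (2021), these differ by less than ten percent. This observation and one application of Hoeffding's inequality prove the concentration property, with an exponent of optimal order in the vocabulary size.

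## Appendix A: A variant without infinite products

This appendix is not needed above. It shows that the value $\gamma=1/10$, for small $\eta$, can be obtained even without (2).

**Lemma 5** *Under Assumption 1, if $r=L\|c\|$ satisfies $r^4\le180$, then*

$$(1-r^4/180)\,e^{r^2/6}\le m(c)\le e^{r^2/6}.$$

**Proof** With $u=x^2/6$, the power series of $\sinh$ gives $S(x)=\sum_{j\ge0}b_ju^j/j!$, where $b_0=1$ and $b_{j+1}/b_j=3/(2j+3)$. The $b_j$ begin with $1,1,3/5$ and all lie in $(0,1]$. The corresponding coefficients of $(1-u^2/5)e^u$ are $1-j(j-1)/5$, which begin with $1,1,3/5$ and are negative afterwards. Therefore

$$(1-x^4/180)\,e^{x^2/6}\le S(x)\le e^{x^2/6}.$$

Multiply these inequalities for $x=Lc_1,\dots,Lc_d$. The claim follows from $\prod_i(1-s_i)\ge1-\sum_is_i$ for $s_i\in[0,1]$, and from $\sum_i(Lc_i)^4\le r^4$. ■

For $L\le1$, $R\le2$, $\eta\le1$ and any $c,c_0\in\Omega_\eta$, we deduce

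$$\frac{m(c)}{m(c_0)}\le\frac{e^{(4\eta+\eta^2)/6}}{1-(2+\eta)^4/180}\;\xrightarrow[\eta\to0]{}\;\frac{45}{41}<\frac{11}{10}.$$

Hence (7) holds with $\gamma=1/10$ once $\eta$ is below an absolute constant. The derivation of (8) is unchanged, since the series also shows that $S\ge1$.
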